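# Sharp Thresholds for the *k*-Triangle-Faithfulness Assumption in Random Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniformly consistent causal discovery from conditional independence tests needs a quantitative form of faithfulness. The ***k*-Triangle-Faithfulness Assumption** was proposed as a more plausible replacement for **Strong Faithfulness**, because it allows weak edges and constrains only triangles. We determine how small $k$ must be for it to hold in the standard random linear Gaussian model with $p$ variables and expected neighborhood size $c$.

Whenever $c\to\infty$, at any rate up to the complete graph, the largest admissible $k$ is $2^{-(1+o(1))p}$. For constant $c$ there is a phase transition at $c=1$. If $c\le1$, a constant $k$ is admissible with probability arbitrarily close to one. If $c>1$, with probability bounded away from zero only exponentially small $k$ is admissible, although the expected number of triangles is bounded. As a consequence, the Very Conservative SGS algorithm deletes true edges even at exponentially large sample sizes.

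## 1 Introduction

The Causal Markov and Faithfulness Assumptions do not suffice for uniformly consistent causal inference [7]. Strong Faithfulness does suffice [3], but it is very often false [10]. Spirtes and Zhang [9] obtained uniform consistency from the Very Conservative SGS (VCSGS) algorithm under $k$-Triangle-Faithfulness. They left open whether this weaker assumption is substantially more likely to hold, and Wang [11] took up the question through volume bounds and simulations. We answer it for large graphs.

### 1.1 Background for Causal Discovery

**Linear Gaussian Model:** Let $G$ be a DAG on $V=\{1,\dots,p\}$, with edges directed from smaller to larger vertices. The variables satisfy
$$X_w=\sum_{u\to w}a_{uw}X_u+\xi_w,$$
where the $\xi_w$ are independent standard Gaussians. We write $\rho(x,z\mid W)$ for a partial correlation. If $x$ and $z$ are d-connected given $W$, it is not identically zero as a function of the weights [8, Theorem 3.2]. Unit noise variances lose no generality in that statement, by rescaling.

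**Random Model:** Each pair is an edge independently with probability $d=c/p$, where $c$ may depend on $p$. The edge weights are independent and uniform on $[-1,1]$. This is the model simulated in [10, 11], and as there the weights are not standardized.

**Strong Faithfulness Assumption:** $|\rho(x,z\mid W)|\ge\lambda$ whenever $x$ and $z$ are d-connected given $W$.

***k*-Triangle-Faithfulness Assumption:** For every triangle $\{x,y,z\}$ with $x\to z$,
$$|\rho(x,z\mid W)|\ge k|a_{xz}|$$
for all $W\subset V\setminus\{x,z\}$ that contain $y$ if it is a collider on $\langle x,y,z\rangle$, and omit $y$ if it is not.

Let $\lambda^*$ and $k^*$ be the largest constants for which these assumptions hold, with $k^*=\infty$ if there is no triangle.

**Partial Correlations as Angles:** Put $q_u=e_u-\sum_{u\to w}a_{uw}e_w$, and let $Q$ have rows $q_u$. The precision matrix is $QQ^T$. We write $K_U$ for the Gram matrix of $(q_u)_{u\in U}$. Let $U=V\setminus(W\cup\{x,z\})$, and let $P$ be the projection onto the orthogonal complement of $\{q_u:u\in U\}$. Taking a Schur complement, as in [10, Proposition 4.1], gives
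$$\rho(x,z\mid W)=-\frac{\langle Pq_x,Pq_z\rangle}{|Pq_x|\,|Pq_z|}.\tag{1}$$

Throughout, "w.h.p." means with probability tending to one as $p\to\infty$. A *block* is a set of consecutive vertices.

### 1.2 Earlier Work and Main Result

For a fixed graph, unfaithful parameters have measure zero [8] and are topologically atypical [1]. Uhler et al. [10] bounded the volume of violations of Strong Faithfulness, and Lin et al. [5] studied its asymptotics as $\lambda\to0$ on fixed graphs. The lower bounds of [10] concern trees, cycles and bipartite graphs, so they say nothing about triangles in a large graph.

For $k$-Triangle-Faithfulness, Wang [11] gave a lower bound on the probability of violation when triangles share no edges. That bound never exceeds $2k$, however large the graph is. The simulations in [11] nevertheless required very small $k$ on dense graphs with ten vertices. The assumption continues to be used for inference after causal discovery [12].

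**Theorem 1.1.** *In the random model:*

1. *If $c\to\infty$, with any $c\le p$, then $p^{-1}\log_2k^*\to-1$ in probability.*
2. *If $c>1$ is constant, there is $\gamma>0$ such that $\liminf_p\mathbb P(k^*\le e^{-\gamma p})>0$.*
3. *If $c\le1$ is constant, then $\lim_{k\to0}\limsup_p\mathbb P(k^*<k)=0$.*

The probability in part 2 cannot tend to one, because the graph has no triangle with limiting probability $e^{-c^3/6}$.

The main task is to show that the $2^{p-2}$ conditioning sets of an edge give almost that many separate chances of cancellation. We adapt the transversality and second moment argument used by Peres and Solomyak for Bernoulli convolutions [6]. The rate $2^{-p}$ has an analogue in random number partitioning [4].

### 1.3 Overview

Section 2 bounds the probability of violation from above. Section 3 gives a criterion for an edge to be nearly cancelled by some conditioning set. Section 4 verifies the criterion in random graphs. Section 5 draws consequences, and the Appendix proves the technical lemmas.

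## 2 Upper Bound on the Probability of Violation

**Theorem 2.1.** *For any $c=c(p)$ and $\varepsilon>0$, w.h.p. $|\rho(x,z\mid W)|\ge2^{-(1+\varepsilon)p}$ for every edge $x\to z$ and every $W$. In particular, $k^*\ge2^{-(1+\varepsilon)p}$ w.h.p.*

Variances grow exponentially in dense graphs, so we need the following lemma. It is proved in the Appendix.

**Lemma 2.2.** *Let $W$ be a uniformly random subset of $V$. W.h.p. the graph is such that*
$$\max_z\mathbb E\,\operatorname{Var}(X_z\mid X_{W\cap[1,z)})\le e^{o(p)},$$
*where the expectation is over $W$ and the weights.*

*Proof of Theorem 2.1.* Fix the graph and $0<\sigma<1$. For $\theta$ uniform on $[-1,1]$,
$$\mathbb E|s+t\theta|^{-\sigma}\le|t|^{-\sigma}/(1-\sigma).\tag{2}$$

The numerator of (1) is affine in $a_{xz}$, with slope $-(P_{zz}-\sum_wa_{zw}P_{zw})$. The matrix $P$ does not involve rows $x$ and $z$. Either every $|P_{zw}|$ in this sum is at most $P_{zz}/2p$, so that the slope has size at least $P_{zz}/2$, or (2) applies to some $a_{zw}$ whose coefficient exceeds $P_{zz}/2p$. The denominator of (1) is at most $p$. Markov's inequality therefore gives
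$$\mathbb P(|\rho(x,z\mid W)|<k)\le(1-\sigma)^{-2}(2p^2k)^\sigma\,\mathbb E P_{zz}^{-\sigma}.\tag{3}$$

Write the residual of $X_z$ given $X_{W\cap[1,z)}$ as $\langle f,\xi\rangle$. The vector $f$ is a combination of columns of $Q^{-1}$ indexed outside $U$, so it is orthogonal to every $q_u$ with $u\in U$. Also $f_z=1$. Hence
$$P_{zz}^{-1}\le|f|^2=\operatorname{Var}(X_z\mid X_{W\cap[1,z)}).$$

Sum (3) over edges and sets. By Jensen's inequality and Lemma 2.2, the total is at most $2^{p+o(p)}k^\sigma$. Take $k=2^{-(1+\varepsilon)p}$ and $\sigma>1/(1+\varepsilon)$. ∎

*Proof of Theorem 1.1(3).* The expected number of triangles is at most $1/6$. If a triangle lies in a component with more than $m$ vertices, then after its three edges are removed, one of its vertices lies in a component with more than $m/3$ vertices.

The expected number of such triangles thus has limit superior at most $\frac12\mathbb P(|\mathcal Z|>m/3)$, where $\mathcal Z$ is a Poisson$(c)$ Galton–Watson tree. For $c\le1$ this tends to zero as $m\to\infty$.

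The partial correlations at a triangle depend only on its component. There are finitely many DAGs with at most $m$ vertices, and each has $k^*>0$ almost surely. Let $k\to0$ and then $m\to\infty$. ∎

## 3 Cancelling an Edge by Conditioning

In this section the graph is fixed and the weights are random.

### 3.1 The Cancelling Weight

Let $x\to z$ be an edge, where $z$ has no children and $U$ contains no parent of $x$. Write $\bar q_u$ for $q_u$ with its $z$-coordinate set to zero. Let $(m_u)_{u\in U}$ be the basis dual to $(\bar q_u)_{u\in U}$ in their span.

The vector $Pe_z/P_{zz}$ is the shortest vector that has $z$-coordinate 1 and is orthogonal to all $q_u$, $u\in U$. It therefore equals $e_z+\sum_ua_{uz}m_u$. Define
$$F_U=\frac{\langle\bar q_x,Pe_z\rangle}{P_{zz}}=\sum_{u\in U}a_{uz}\langle\bar q_x,m_u\rangle.\tag{4}$$
This does not involve $a_{xz}$. We use three properties of it.

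First, the numerator of (1) equals $P_{zz}(F_U-a_{xz})$. We have $|Pq_z|=\sqrt{P_{zz}}$, and $|Pq_x|\ge1$ because $Pe_x=e_x$. Thus
$$|\rho(x,z\mid W)|\le|F_U-a_{xz}|.\tag{5}$$

Second, let $\mathcal F$ be generated by the weights on edges not out of $x$. Given $\mathcal F$, the variable $F_U$ is a sum of independent centered uniform variables, with variance at most $1/P_{zz}$. It is symmetric and unimodal, so Chebyshev's inequality gives
$$\mathbb P(|F_U|\le\tfrac12\mid\mathcal F)\ge\sqrt{P_{zz}}/6.\tag{6}$$

Third, $F_U=\alpha/\beta$. Here $\alpha$ is the determinant of inner products between the lists $(\bar q_x,(q_u)_U)$ and $(e_z,(q_u)_U)$, and $\beta=P_{zz}\det K_U$ is the Gram determinant of the second list. By Cauchy–Binet, both have total degree at most two in the weights out of any one vertex, and also in the weights into any one vertex.

***Example.*** Take the triangle $x\to y\to z$, $x\to z$, and give $y$ further children $w_1,\dots,w_N$. For $W\subset\{w_1,\dots,w_N\}$,
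$$F_U=-\frac{a_{xy}a_{yz}}{1+\sum_{w\in W}a_{yw}^2}.$$
Cancelling the edge is a random subset sum problem with $2^N$ candidates. In a general graph the contributions interact and most are very weak. The next theorem allows for both.

### 3.2 Switches

**Switch System:** A switch system for $x\to z$ consists of a set $R$, distinct vertices $v_1,\dots,v_N\notin R$ called *switches*, and a chosen edge out of each $v_j$, whose weight we call $\theta_j$. The set $U^*=R\cup\{v_1,\dots,v_N\}$ must not contain $x$, $z$ or any parent of $x$.

For $J\subset\{1,\dots,N\}$, put $U_J=R\cup\{v_j:j\in J\}$ and $F_J=F_{U_J}$. Write $\partial_j=\partial/\partial\theta_j$. From now on $J$ is uniformly random and independent of the model.

Given numbers $\delta_j>0$, define
$$\mathcal G_J=\{|F_J|\le\tfrac12,\ \ |\partial_jF_J|\ge\delta_j\text{ for all }j\in J\},\qquad\Lambda=1+\sum_{j=1}^N\frac{2^{-j}}{\delta_j}.$$

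**Theorem 3.1.** *There is an $\mathcal F$-measurable $Z\ge0$ with $\mathbb EZ\le2\Lambda$ such that, for every $a_0>0$,*
$$\mathbb P\Big(|a_{xz}|\ge a_0,\ \min_J|F_J-a_{xz}|\le2^{-N}\ \Big|\ \mathcal F\Big)\ge\frac{\mathbb P(\mathcal G_J\mid\mathcal F)^2}{2Z}-a_0,$$
*where $0/0$ is read as $0$.*

*Proof.* Put $\zeta=2^{-N}$ and
$$\varphi(t)=(2\zeta)^{-1}\,\mathbb P_J(\mathcal G_J,\ |F_J-t|\le\zeta).$$
This function is supported in $[-1,1]$, does not involve $a_{xz}$, and has integral $\mathbb P_J(\mathcal G_J)$. For an independent copy $J'$ of $J$,
$$\mathbb E\int\varphi^2\le(2\zeta)^{-1}\,\mathbb P(\mathcal G_J\cap\mathcal G_{J'},\ |F_J-F_{J'}|\le2\zeta).$$

The event $J=J'$ has probability $\zeta$. Otherwise let $j$ be the first index at which they differ. A given $j$ has probability $2^{-j}$, and by symmetry we may suppose $j\in J$.

Fix all weights except $\theta_j$. Then $F_{J'}$ is constant. The function $F_J$ is a ratio of quadratics, so unless it is constant it takes each value at most twice. By a change of variables, the set of $\theta_j$ with $|\partial_jF_J|\ge\delta_j$ and $|F_J-F_{J'}|\le2\zeta$ has length at most $8\zeta/\delta_j$. Summing over $j$ gives $\mathbb E\int\varphi^2\le2\Lambda$.

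Let $Z=\mathbb E(\int\varphi^2\mid\mathcal F)$, and let $\ell$ be the measure of $\{\varphi>0\}$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal G_J\mid\mathcal F)^2\le Z\,\mathbb E(\ell\mid\mathcal F).$$
Finally, $\varphi(a_{xz})>0$ has conditional probability $\mathbb E(\ell\mid\mathcal F)/2$, and $|a_{xz}|<a_0$ has probability $a_0$. ∎

### 3.3 Witnesses

We bound the derivatives from below by a graphical condition.

**Witness:** Suppose that $x\to y\to z$ with $y\in R$. A witness for $v_j$ is a subgraph $H$, not necessarily induced. It consists of the triangle and a tree that meets the triangle only at $y$, subject to three conditions.

1. The tree edges at $y$ point away from $y$.
2. The tree contains the chosen edge $v_j\to w_j$, and $w_j$ is a leaf outside $U^*$.
3. On the tree path from $y$ to $v_j$, every interior non-collider is in $R$. Every collider has a descendant in the tree, possibly itself, outside $U^*$.

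Call an edge *relevant* if its source is in $U^*$, or if it goes from $x$ to a member of $U^*$ or to a child of such a member. Only relevant weights occur in $\alpha$ and $\beta$.

**Lemma 3.2.** *Fix $J\ni j$. Let $H$ be a witness for $v_j$ with $h$ vertices, each meeting at most $\Delta$ relevant edges, where $\Delta\ge2$. Put $Y=U_J\setminus V(H)$. Let $K'$ be the Gram matrix of the rows $Y$ with the columns $V(H)$ deleted, and let $\Gamma=\det K_Y/\det K'$. For an absolute constant $C$ and all $t>0$,*
$$\mathbb P\big(|\partial_jF_J|<t\,\Gamma^{-2}\Delta^{-Ch}\big)\le t^{1/5}.$$
*Moreover,*
$$\Gamma\le\big(1+p/\lambda_{\min}(K')\big)^h\qquad\text{and}\qquad\Gamma\le\prod_{w\in V(H)}n(w)^2,$$
*where $n(w)$ counts the directed paths ending at $w$ whose other vertices lie in $U^*$, including the trivial path.*

The proof is in the Appendix. It finds a nonzero integer coefficient in the normalized numerator of the derivative, which the rest of the graph cannot cancel.

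## 4 Lower Bound on the Probability of Violation

**Theorem 4.1.** *Consider the event that there are a triangle $x\to y\to z$, $x\to z$ and a set $W\not\ni y$ with*
$$|a_{xz}|\ge a_0,\qquad|\rho(x,z\mid W)|\le2^{-\gamma p}.$$

1. *For constant $c>1$, there are $a_0,\gamma>0$ such that its probability is bounded away from zero for large $p$.*
2. *If $c\to\infty$, it holds w.h.p. for $a_0=1/p$ and every $\gamma<1$.*

Together with Theorem 2.1, this proves parts 1 and 2 of Theorem 1.1. By passing to subsequences, we may treat $c\le p^{0.99}$ and $c>p^{0.99}$ separately. In this section $\mathcal F$ also contains the graph.

Fix a small $\varepsilon>0$, and put
$$n_0=\lceil\log^9p\rceil,\qquad\delta_j=\exp(-\log^8p)\quad(j>n_0).$$
These indices contribute $o(1)$ to $\Lambda$. If $j>n_0$ has a witness with $O(\log p)$ vertices, Lemma 3.2 with $\Delta=p$ gives
$$\mathbb P\big(j\in J,\ |\partial_jF_J|<\delta_j,\ \lambda_{\min}(K')\ge e^{-\log^5p}\big)\le p^{-3}.\tag{7}$$
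The eigenvalue is controlled by the next lemma, which is proved in the Appendix.

**Lemma 4.2.** *Let $c\ge\log^4p$, and let $Y$ precede a block $E$ of $\lfloor\varepsilon p\rfloor$ vertices. Condition on everything except the edges and weights into $E$. For large $p$, with probability at least $1-p^{-3}$, the Gram matrix of the rows $Y$ on the columns $Y\cup E$ has least eigenvalue at least $e^{-\log^3p}$.*

### 4.1 Graphs with $c\le p^{0.99}$

Put $c_0=\min\{2,(1+c)/2\}$. For large $p$ this is a constant greater than 1. In this subsection, $\kappa$ denotes positive constants that depend only on $c_0$.

Let the vertex order end with three blocks $I,A,B$ of sizes
$$\lfloor bp/c\rfloor,\qquad\lfloor(c_0-1)p/(2c)\rfloor,\qquad\lfloor c_0p/c\rfloor.$$
We work with $T$ triangles. For constant $c$, take $T=1$ and $b=(c_0-1)/2$. The blocks fit because $2c_0-1\le c$. For $c\to\infty$, the constants $T$ and $b$ are chosen in Step 5.

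**Step 1: Finding triangles.** A *seed* is a triple $(x,y,z)$ such that the edge $y\to z$ is a connected component of $G[A]$, and $x\in I$ has $y$ and $z$ as its only children in $A$.

The graph $G[A]$ has constant positive limiting mean degree, so w.h.p. it has at least $\kappa|A|$ one-edge components. Given this, each $x\in I$ independently forms a seed with probability at least $\kappa c/p$. The number of seeds thus dominates a binomial variable with mean at least $\kappa b$.

Take the first $T$ seeds if they exist. W.h.p. they are disjoint. Discard a seed if $x$ or $z$ has a child in $B$. Each seed is kept independently with probability at least $\kappa$.

**Step 2: Growing a tree.** Divide $B$ into consecutive thirds $B_1,B_2,B_3$. To *open* a vertex is to examine, one at a time, its possible edges to undiscovered vertices of $B$. The neighbors found become discovered.

A *cell* is a breadth-first search of depth $L+3$ from a root, ignoring directions. It is abandoned once it has discovered $M+1$ vertices.

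In a completed cell, a vertex $u\in B_1$ at depth $L$ has one *offspring* if the search tree below it contains two branches, disjoint apart from $u$, of the form
$$u\to v\to w,\qquad u\to v'\to t\leftarrow u',$$
with $v,v'\in B_2$, $w,t\in B_3$ and $u'\in B_1$. Choose one such pair of branches. The offspring has *switch* $v$, *leaf* $w$ and *link* $t$. Its own cell will be grown from the unopened vertex $u'$.

In a Poisson$(c_0)$ tree with independent uniform labels in $\{1,2,3\}$, the expected number of offspring without abandonment is $\kappa c_0^L$. Choose $L$, and then $M$, so that the mean with abandonment is at least 3.

While at most $\tau|B|$ vertices have been discovered, opening a vertex finds independent binomial numbers of neighbors in the three thirds. Each is within $O(\tau)+o(1)$ of Poisson$(c_0/3)$ in total variation. A cell opens at most $M+1$ vertices. So for a small constant $\tau=\tau(c_0)$, its conditional offspring law is within $1/M$ of the Poisson tree's law. Subtracting $1/M$ from each tail probability, and truncating at zero, shows that it dominates a fixed law on $\{0,\dots,M\}$ with mean at least 2. Discard offspring at random so that it has exactly this law.

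Start a cell at $y$ for each kept seed. In each round, let every seed grow its next cell in breadth-first order. Stop after
$$N_0=\Big\lfloor\frac{\tau|B|}{T(M+1)}\Big\rfloor$$
rounds, which respects the bound on discovered vertices. We obtain initial parts of independent supercritical Galton–Watson processes with bounded offspring.

The normalized generation sizes of such a process converge to a limit that is positive with positive probability. Hence, with probability at least $\kappa$, generation $i$ has at least $\kappa2^i$ members for every $i$. Call the seed *successful* in this case. It then has at least $N_0$ offspring, and the $j$th lies in generation $O(\log(j+1))$.

For a successful seed, let $\mathcal T$ be the union of the search paths from $y$ to the leaves and links of its first $N_0$ offspring. Take their switches in order, with chosen edges $v\to w$. Let $R$ consist of the other non-sinks of $\mathcal T$.

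Links are sinks of $\mathcal T$ and separate successive cells. So each vertex has at most $2M+2$ ancestors in $\mathcal T$, counting itself.

To form a witness for $v_j$, take the triangle and the path from $y$ to the $j$th leaf. For each collider on the path, add a directed path to a sink of $\mathcal T$. This witness has $O(\log(j+1))$ vertices, with a constant depending only on $c_0$.

Call a vertex *early* if it is discovered in the first $(M+1)n_0$ rounds. The number of early vertices is polylogarithmic and $d\le p^{-0.01}$. So w.h.p. they and the vertices $y$ span only search edges.

**Step 3: Making almost every vertex a switch.** Skip this step when $c$ is constant. When $c\to\infty$, there are $(1-o(1))p$ vertices before $I$. Divide them into consecutive blocks $E_0,E_1,E_2,E_3$, the last three of size $\lfloor\varepsilon p\rfloor$.

Remove from $E_0$ and $E_1$ all parents of early vertices, of the vertices $x$, and of the children of the vertices $x$. W.h.p. this removes at most $c\log^{O(1)}p=o(p)$ vertices.

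For each successful seed, reveal three fresh sets of edges in turn. The following bounds hold w.h.p. by binomial concentration.

- Let $R_1$ be the set of vertices of $E_1$ with a child among the links that are not early. There are order $p/c$ such links, so $|R_1|$ is of order $p$.
- Let $W_1$ be the set of vertices of $E_2$ with a parent in $R_1$. Since $c\to\infty$, we have $|W_1|\ge\varepsilon p/2$.
- For the same reason, all but $o(p)$ vertices of $E_0$ have two children in $W_1$.

Add $R_1$ to $R$, and append these last vertices to the list of switches. Now $N\ge(1-4\varepsilon)p$.

A witness for a new switch $v$ follows $\mathcal T$ to a link $t$, with colliders treated as before, and continues
$$t\leftarrow u\to w'\leftarrow v\to w,\qquad u\in R_1,\quad w,w'\in W_1.$$
It has $O(\log p)$ vertices. No edge into $E_3$ has been examined.

**Step 4: Bounding the derivatives.** Let $j\le n_0$. The tree vertices of its witness, and their ancestors in $\mathcal T$, were opened in the early rounds. All their neighbors in $B$ are therefore early, and are joined to them by search edges. They have no parents in $U^*\cap(E_0\cup E_1)$. The only relevant edges at $x$ and $z$ belong to the triangle.

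Lemma 3.2 thus applies with $\Delta=M+3$ and $n(w)\le2M+2$. For a suitable $C_1=C_1(c_0)$ and any $\eta>0$, the choice
$$\delta_j=\eta(j+1)^{-C_1}$$
fails with probability at most $\eta^{1/5}(j+1)^{-2}$. With this choice, $\Lambda$ is bounded in terms of $\eta$ and $c_0$ alone.

For $j>n_0$ we check the eigenvalue condition in (7). The expected number of directed paths in $G$ is at most $pe^c$. So w.h.p. $\|Q_{YY}^{-1}\|\le p^2e^c$ for every $Y$. Since $K'\succeq Q_{YY}Q_{YY}^T$, this suffices when $c\le\log^4p$.

For larger $c$, split $Y$ into $Y_1\subset E_0\cup E_1$ and $Y_2\subset A\cup B$. On the columns $(Y_1\cup E_3,\,Y_2)$, the rows $Y$ form a block triangular matrix. Lemma 4.2 applies to the first diagonal block. Counting paths in $G[A\cup B]$ gives $\|Q_{Y_2Y_2}^{-1}\|\le p^2$ w.h.p. for all $Y_2$.

The off-diagonal block has norm at most $p$. Lower bounds $s_1,s_2\le1$ on the least singular values of the diagonal blocks therefore give the bound $s_1s_2/(3p)$ for the whole matrix. This is again sufficient.

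A union bound over $j$ now shows that some derivative is too small with probability at most $\eta^{1/5}+o(1)$.

**Step 5: Applying Theorem 3.1.** The vector $e_z+a_{yz}e_y$ is orthogonal to all rows in $U^*$, so $P_{zz}\ge1/2$.

Fix $\nu>0$, and choose $\eta$ so that the failure probability in Step 4 is below $\nu/20$. By (6) and Markov's inequality, a successful seed satisfies
$$\mathbb P(\mathcal G_J\mid\mathcal F)\ge1/20,\qquad Z\le2\Lambda/\nu$$
with probability at least $1-2\nu$. Theorem 3.1 and (5) then give a constant $\pi=\pi(\nu,c_0)>0$ such that, with conditional probability at least $\pi$,
$$|a_{xz}|\ge\pi\quad\text{and}\quad|\rho(x,z\mid W)|\le2^{-N}\text{ for some }W\not\ni y.$$
For constant $c$, the number $N=N_0$ is of order $p$, and $\nu=1/4$ proves part 1.

Now let $c\to\infty$. Condition on the graph and on all rows except those of the $T$ vertices $x$. None of these vertices lies in any of the sets $U^*$, so the events in Theorem 3.1 for different seeds are independent.

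With probability at least $1-4\nu$, half or more of the successful seeds have conditional probability at least $\pi$. The constant $\pi$ does not depend on $T$ or $b$. Choose $T$ so large that, with probability at least $1-\nu$, the number $S$ of successful seeds satisfies $(1-\pi)^{S/2}\le\nu$. Then choose $b$ so that $T$ seeds exist with probability at least $1-\nu$.

The total failure probability is at most $7\nu+o(1)$. Since $\nu$ and $\varepsilon$ are arbitrary, part 2 follows for $c\le p^{0.99}$.

### 4.2 Graphs with $c>p^{0.99}$

Here we do not isolate the first switches from the others. Each triangle gets a polynomially small chance of cancellation, and we use many triangles.

Put $z=p$. Divide the remaining vertices into consecutive blocks $I,E_0,R,E_2,E_3$, all except $E_0$ of size $\lfloor\varepsilon p\rfloor$. Every vertex of $E_0$ is a switch, so $N\ge(1-5\varepsilon)p$.

The first $n_0$ switches are the first $n_0$ parents of $z$ in $E_0$, with $\theta_j=a_{v_jz}$. W.h.p. they lie among the first $\sqrt p$ vertices of $E_0$. The following estimates are proved in the Appendix.

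**Lemma 4.3.** *Let $R\subset U\subset R\cup E_0$ and $x\in I$.*

1. *$\mathbb E\log(1/P_{zz})\le C_\varepsilon$.*
2. *Condition on the edges into $z$. If $v\in U$ is a parent of $z$ among the first $\sqrt p$ vertices of $E_0$, then*
$$\mathbb P\big(|\partial F_U/\partial a_{vz}|<p^{-0.6}\big)=O(p^{-0.08}).$$

Take $\delta_j=p^{-0.6}$ for $j\le n_0$, so that $\Lambda=O(p^{0.6})$.

Since $d^2p\ge p^{0.98}$, w.h.p. every $x\in I$ has a child $y\in R$ that is a parent of $z$. Likewise, any two vertices before $E_2$ have two common children in $E_2$. Thus, when $x\to z$, each remaining switch $v$ has a witness made of the triangle and a path $y\to w'\leftarrow v\to w$ with $w,w'\in E_2$. Lemma 4.2 with $E=E_3$, together with (7), controls these switches.

Outside a graph event of probability $o(1)$, some derivative is therefore too small with probability $O(n_0p^{-0.08})$. By Lemma 4.3(1) and the inequalities of Markov and Jensen, $\mathbb E_J\sqrt{P_{zz}}\ge(\log p)^{-1/2}$ w.h.p. Using (6) and Markov's inequality, for each $x\in I$, conditional on $x\to z$, we have w.h.p.
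$$\mathbb P(\mathcal G_J\mid\mathcal F)\ge1/\log p,\qquad Z\le p^{0.7}.$$
Theorem 3.1 with $a_0=1/p$ then gives conditional probability at least $p^{-0.9}$.

These estimates are uniform in $x$, and $z$ has $(1+o(1))\varepsilon c$ parents in $I$ w.h.p. By Markov's inequality, w.h.p. the conclusion holds for at least $\varepsilon p^{0.99}/2$ of them.

Given the graph and the rows outside $I$, the events for different $x$ are independent. Hence one of them occurs w.h.p., and (5) completes the proof of Theorem 4.1. ∎

## 5 Conclusion

### 5.1 Summary

We first compare the two assumptions, which was the aim in [11].

**Corollary 5.1.** *On the complete DAG, both $k^*$ and $\lambda^*$ equal $2^{-(1+o(1))p}$ w.h.p. For constant $c>1$, both equal $e^{-\Theta(p)}$ with probability bounded away from zero.*

*Proof.* Always $\lambda^*\le k^*$. On the complete DAG, Theorem 2.1 covers all pairs of vertices.

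For constant $c$, it remains to show that $\lambda^*\ge e^{-O(p)}$ w.h.p. Let $d_u$ denote out-degree. By (1), a partial correlation of a d-connected pair is a nonzero integer polynomial, of degree at most two in each row, divided by
$$(\det K_{U\cup\{x\}}\det K_{U\cup\{z\}})^{1/2}\le\prod_u(1+d_u).$$
W.h.p. $\sum_ud_u=O(p)$. Lemma 6.1 below then gives $\mathbb E|\rho|^{-1/5}\le e^{O(p)}$, and a union bound finishes the proof. ∎

The second consequence concerns the algorithm itself.

**Corollary 5.2.** *Let $c\to\infty$ and $\varepsilon>0$. Run SGS or VCSGS on $n\le4^{(1-\varepsilon)p}$ samples, with tests that have level $\alpha_0$ under every Gaussian null distribution. With probability at least $1-\alpha_0-o(1)$, the algorithm deletes a true edge whose weight has absolute value at least $1/p$.*

*Proof.* Take the edge and the set $W$ from Theorem 4.1 with $\gamma=1-\varepsilon/2$. They depend only on the model. Consider the Gaussian law that keeps the margins of $(X_x,X_W)$ and $(X_z,X_W)$ but makes $X_x$ and $X_z$ independent given $X_W$.

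The Kullback–Leibler divergence from the true $n$-sample law to this one is $-\frac n2\log(1-\rho^2)$, which tends to zero. By Pinsker's inequality, the test for $W$ accepts with probability at least $1-\alpha_0-o(1)$. Both algorithms delete an edge when any one of its tests accepts. ∎

### 5.2 Future Work

For constant $c>1$, we have not determined the exact exponent or the limiting probability. For $c\to\infty$, the factor $2^{o(p)}$ remains to be identified.

Our results concern an assumption and algorithms that range over all conditioning sets. They do not show that the graph is hard to learn by other means, and they do not cover the smaller families of sets tested by PC. They suggest that a plausible assumption for large graphs must restrict the conditioning sets as well as the pairs of variables.

## 6 Appendix

### 6.1 Three Auxiliary Lemmas

**Lemma 6.1.** *Let $f$ be a real polynomial in independent uniform variables on $[-1,1]$. Suppose that the variables form groups of sizes $n_i\ge1$, and that $f$ has total degree at most 4 in each group. If $f_0\ne0$ is any coefficient of $f$, then, for an absolute constant $C$,*
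$$\mathbb E|f|^{-1/5}\le|f_0|^{-1/5}\prod_i(Cn_i).$$

*Proof.* The Brudnyi–Ganzburg inequality [2] states that a polynomial of degree at most $r$ on a convex body $\Omega\subset\mathbb R^n$ satisfies
$$\sup_\Omega|f|\le(4n|\Omega|/|\omega|)^r\sup_\omega|f|$$
for every measurable $\omega\subset\Omega$ of positive volume.

For one group this gives $\mathbb P(|f|\le t\|f\|_\infty)\le4nt^{1/4}$, and so $\mathbb E|f|^{-1/5}\le Cn\|f\|_\infty^{-1/5}$. A monomial involves at most four variables. Setting the others to zero and using equivalence of norms gives $|f_0|\le C\|f\|_\infty$. For several groups, integrate one group at a time. ∎

**Lemma 6.2.** *Let $S$ be a positive semidefinite matrix of order at most $p$, with exactly $m\ge1$ eigenvalues below $\tau\le1$. There are distinct indices $u_1,\dots,u_m$, depending only on $S$ and $\tau$, with the following property.*

*Let $D$ have $m$ columns and fixed entries, except that independent uniform variables on $[-1,1]$ are added at the positions $(u_i,i)$. Suppose that always $\|D\|\le b$, where $b\ge1$. For $s>0$ and an integer $l\ge1$, with probability at least $1-e^{-s}$, the matrix $S+DD^T$ has fewer than $l$ eigenvalues below*
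$$\frac{\tau\eta}{16b^2},\qquad\text{where}\quad\eta=\big((16pb^2)^{-m}e^{-4s}\big)^{1/l}.$$

*Proof.* Let the columns of $O$ be an orthonormal basis of the span $\mathcal S$ of the $m$ eigenvectors. By Cauchy–Binet, some maximal minor of $O$ has absolute value at least $p^{-m/2}$. Let $u_1,\dots,u_m$ be its rows.

The determinant of $D^TO$ is affine in each uniform variable, and the coefficient of their product is that minor. By (2),
$$\mathbb E|\det D^TO|^{-1/2}\le2^mp^{m/4}.$$
So with probability at least $1-e^{-s}$, we have $\det(O^TDD^TO)\ge(16p)^{-m}e^{-4s}$.

The eigenvalues of this matrix are at most $b^2$, so fewer than $l$ are below $\eta$. Hence $|D^Tf|^2\ge\eta|f|^2$ on a subspace $\mathcal S'\subset\mathcal S$ of codimension less than $l$.

Take a unit vector $f=f_1+f_2$ with $f_1\in\mathcal S'$ and $f_2\perp\mathcal S$. If $|f_2|\ge\sqrt\eta/(4b)$, then $f^TSf\ge\tau\eta/(16b^2)$. Otherwise
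$$|D^Tf|\ge\sqrt\eta\,|f_1|-b|f_2|\ge\sqrt\eta/2.$$
The min–max principle gives the claim. ∎

**Lemma 6.3.** *Let $q=e_u+g$. Suppose that $g$ is supported on a set $E\not\ni u$, where its coordinates are independent, zero with probability $1-d$, and otherwise uniform on $[-1,1]$. Let $0\preceq S\preceq\mathrm{Id}$ and $\mu=\frac d3\sum_{w\in E}S_{ww}$. Then $\mathbb P(q^TSq<\mu/2)\le C/\mu$.*

*Proof.* The mean is at least $\mu$. The variance is at most
$$Cd\Big(\sum_{w\in E}S_{uw}^2+\sum_{w,w'\in E}S_{ww'}^2\Big).$$
This is $O(\mu)$ because $S^2\preceq S$. Apply Chebyshev's inequality. ∎

### 6.2 Proof of Lemma 2.2

Let $\omega(i,z)$ be the sum of $3^{-\text{length}}$ over the directed paths in $[i,z]$. Its expectation is at most $p(1+d/3)^{z-i}$. So w.h.p.
$$\omega(i,z)\le p^4e^{d(z-i)/3}\quad\text{for all }i\le z.\tag{8}$$
Distinct paths with the same endpoints have orthogonal weight monomials, so $\mathbb E\operatorname{Var}X_z\le\omega(1,z)$. This proves the lemma when $d\to0$. By passing to subsequences, assume that $d$ is bounded below.

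Divide the order into *windows* of length $L=\lceil\sqrt p\rceil$, ignoring a final incomplete one. W.h.p. every vertex has at least $(1-o(1))dL$ children in each later window. Fix a graph with this property and (8).

Call a window *rich* if every earlier vertex has at least $p^{1/4}$ children in its intersection with $W$. Windows fail to be rich independently, each with probability at most $2^{-(1-o(1))dL}$.

Consider the last $\lceil p^{1/5}\rceil$ rich windows before $z$. Let $i_0$ be the first vertex of the earliest one, or $i_0=1$ if there are fewer than that many. A union bound over the positions of the rich windows gives
$$\mathbb P(z-i_0\ge r)\le2^{-dr+o(p)}.$$
Since $1/3<\log2$, we have $\mathbb E_We^{d(z-i_0)/3}\le e^{o(p)}$. It therefore suffices to show, for each fixed $W$, that the expected conditional variance is at most $e^{o(p)}e^{d(z-i_0)/3}$. When $i_0=1$, this follows from (8).

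Let $[i,i']$ be one of the selected windows. Put $Y=[1,i)\setminus W$ and $S=Q_{YY}Q_{YY}^T$. The precision of $X_Y$ given $X_{W\cap[1,i)}$ is at least $S$. Since $\det S=1$ and $\|S\|\le p^2$, at most $2p^{0.1}\log p$ eigenvalues of $S$ are below $\tau=e^{-p^{0.9}}$.

If there are any such eigenvalues, richness lets us match the indices $u_j$ of Lemma 6.2 to distinct children $w_j\in W\cap[i,i']$. Expand each $X_{w_j}$ through the unconditioned vertices of the window, and subtract the terms in earlier members of $W$. This gives observations $D^TX_Y+\xi'$.

The noise $\xi'$ is independent of $X_{[1,i)}$. With $b=p2^L$, we have $\|D\|\le b$ and $\operatorname{Cov}\xi'\preceq b^2\,\mathrm{Id}$. The weight $a_{u_jw_j}$ enters $D$ only as a summand at position $(u_j,j)$. After these observations, the precision of $X_Y$ is at least $b^{-2}(S+DD^T)$.

Apply Lemma 6.2 with $l=1$ and $s=p^{0.9}$. Passing from $X_Y$ to the variables inside the window costs a factor $e^{O(L)}$. Hence, given all weights into earlier vertices, with probability at least $1-e^{-p^{0.9}}$,
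$$\operatorname{Var}(X_u\mid X_{W\cap[1,i']})\le e^{O(p^{0.9})}\quad\text{for all }u\le i'.\tag{9}$$

The probability that (9) fails in all selected windows is at most $e^{-p^{1.1}}$. This event contributes negligibly, because every variance is at most $4^p$.

For any one selected window, write
$$X_z=\sum_{u\le i'}t_uX_u+\sum_{i'<u\le z}t_u\xi_u.$$
The coefficients involve only weights into $(i',z]$. They are therefore independent of (9), and $\mathbb Et_u^2\le\omega(i'+1,z)$. By (8), the event (9) for this window contributes at most $e^{o(p)}e^{d(z-i_0)/3}$. Summing over the selected windows completes the proof. ∎

### 6.3 Proof of Lemma 3.2

Write $U=U_J$ and $f=\beta\,\partial_j\alpha-\alpha\,\partial_j\beta$, so that $\partial_jF_J=f/\beta^2$.

First consider the model on $H$ alone. Let $\Sigma$ be the inverse Gram matrix of the rows $\bar q_u$ with $u\in U\cap V(H)$. Condition 1 and (4) give $F=-a_{xy}a_{yz}\Sigma_{yy}$. By condition 2, $\theta_j$ enters this Gram matrix only as a summand $\theta_j^2$ in one diagonal entry. Hence
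$$\partial_jF=2a_{xy}a_{yz}\theta_j\,\Sigma_{yv_j}^2.$$
Now $\Sigma_{yv_j}$ is a partial covariance in $H-z$, given the vertices outside $U$. By condition 3, the pair is d-connected. The polynomial $f_H$ for this model is therefore nonzero, and it has integer coefficients.

Return to $G$. For each vertex of $H$, form two groups of variables: its relevant outgoing weights, and its incoming weights from $Y$. Fix all other weights, which fixes $K'$. There are at most $2h$ groups, each of size at most $\Delta$, and $f$ has degree at most 4 in each.

Set the grouped weights outside $H$ to zero. The matrices defining $\alpha$ and $\beta$ become block diagonal, and $f$ becomes $(\det K')^2f_H$. Here $\det K'>0$ because $K'\succeq Q_{YY}Q_{YY}^T$. So $f/(\det K')^2$ has a coefficient of absolute value at least one, and Lemma 6.1 gives
$$\mathbb E\big|f/(\det K')^2\big|^{-1/5}\le(C\Delta)^{2h}.$$
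Also,
$$\beta\le\det K_U\le(1+\Delta)^h\,\Gamma\det K'.$$
Markov's inequality proves the first claim.

For $w\in V(H)$, put $g_w=(a_{uw})_{u\in Y}$. Then $K_Y=K'+\sum_wg_wg_w^T$, and Hadamard's inequality gives
$$\Gamma\le\prod_w(1+g_w^TK'^{-1}g_w).$$
The first bound on $\Gamma$ follows from $|g_w|^2\le p$.

For the second, $g_w^TK'^{-1}g_w\le|Q_{YY}^{-1}g_w|^2$. The entries of $Q_{YY}^{-1}g_w$ are sums of weights of directed paths into $w$ through $Y$. Its norm is therefore at most $n(w)-1$. ∎

### 6.4 Proof of Lemma 4.2

Choose $\lceil\log_2p\rceil+1$ disjoint parts of $E$ with a common size $r$ of order $\varepsilon p/\log p$. Start with $S=Q_{YY}Q_{YY}^T$. Since $\det S=1$ and $\|S\|\le p^2$, at most $r/2$ of its eigenvalues are below $p^{-4p/r}=e^{-O(\log^2p)}$.

Suppose that $1\le m\le r/2$ eigenvalues are below the current threshold. Match the indices from Lemma 6.2 greedily to distinct children in an unused part of $E$. This fails with probability at most $p(1-d)^{r/2}\le p^{-4}$, because $c\ge\log^4p$.

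Add the columns of these children, and apply Lemma 6.2 with $b=p$, $s=4\log p$ and $l=\lceil m/2\rceil$. Except with probability $p^{-4}$, the number of small eigenvalues is at least halved, while the threshold falls by a factor $p^{O(1)}$.

When the parts have been used, no eigenvalue is below a threshold of size $e^{-O(\log^2p)}$. The remaining columns only increase the Gram matrix. The total failure probability is $O(p^{-4}\log p)$. ∎

### 6.5 Proof of Lemma 4.3

*Part 1.* Put $m=\lfloor\varepsilon p\rfloor$. Let $S_0$ be the Gram matrix of the rows $U$ on all columns before $E_3$. Add the columns of $E_3$ one at a time, and then column $z$, to obtain $S_1,\dots,S_{m+1}$.

The added columns are independent and identically distributed. Adding a column $g$ increases the log determinant by $\log(1+g^TS_i^{-1}g)$. The expected increments therefore do not increase. The last increment is $\log(1/P_{zz})$, so
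$$\mathbb E\log(1/P_{zz})\le\frac{\mathbb E\log\det S_{m+1}-\mathbb E\log\det S_0}{m+1}.$$
By the inequalities of Hadamard and Jensen, $\mathbb E\log\det S_{m+1}\le|U|\log(1+c)$.

Write $\det S_0$ as the product of the squared distances from each row to the span of the later rows. Each distance is at least 1. Within the coordinates after $u$, the later rows span a subspace of codimension at least $|E_2|=m$.

Apply Lemma 6.3 to the projection onto its complement, for which $\mu\ge dm/3$. The expected logarithm of each squared distance is then at least $\log(1+c)-O_\varepsilon(1)$. The numerator above is thus $O_\varepsilon(p)$, which proves part 1.

*Part 2.* Work in the coordinates after $I$ and before $z$. Let $P'$ project onto the orthogonal complement of $\{\bar q_u:u\in U\setminus\{v\}\}$. It has rank at least $\varepsilon p$ and is independent of rows $x$ and $v$. By (4),
$$\Big|\frac{\partial F_U}{\partial a_{vz}}\Big|=\frac{|\langle\bar q_x,P'\bar q_v\rangle|}{|P'\bar q_v|^2}\ge\frac{|\langle\bar q_x,P'\bar q_v\rangle|}{p}.$$

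Let $\Pi$ be the coordinate projection onto the children of $x$, and put $S=P'\Pi P'$. By Chebyshev's inequality, $\operatorname{tr}S\ge d\varepsilon p/2$ except with probability $O(1/c)$. The coordinates up to $v$ contribute at most $\sqrt p$ to this trace. Lemma 6.3 therefore gives
$$|\Pi P'\bar q_v|^2=\bar q_v^TS\bar q_v\ge p^{0.96},$$
except with probability $O(p^{-0.98})$.

On this event, and given everything except the weights out of $x$, the inner product $\langle\bar q_x,P'\bar q_v\rangle$ is a sum of independent uniform variables with variance at least $p^{0.96}/3$. Its density is log-concave, and hence bounded by a constant over its standard deviation. Its absolute value is thus below $p^{0.4}$ with probability $O(p^{-0.08})$. ∎
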